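# Refinement Orders for Kolmogorov–Nagumo Adversaries in Quantitative Information Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine when one system is at least as safe as another against the α-adversaries of the Kolmogorov–Nagumo extension of quantitative information flow (QIF). We say that a channel $A$ α-refines a channel $B$ if $A$ has no larger α-leakage than $B$ about every secret correlated with the input. For $\alpha=1$ this is the less noisy order, and for $\alpha=\infty$ it is post-processing. For every $\alpha\in(0,\infty)$, we characterize α-refinement by the existence of a nonlinear post-processing map that contracts Rényi divergence. We then find the exact cost of misjudging the adversary. A refinement of order α is also one of order γ if and only if $\min\{\alpha,1/2\}\le\gamma\le\max\{\alpha,1\}$. Below this interval the guarantee weakens by an explicit optimal factor, and above it no finite factor suffices. In particular, Shannon information decides α-refinement exactly for $\alpha\in[1/2,1]$, and all other values of α give distinct orders. We also show that refinement against any nontrivial Kolmogorov–Nagumo adversary implies the less noisy order, and we identify the $(\alpha,\beta)$-adversaries for which the converse holds.

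## I. Introduction

A leakage measure is used to quantify the threat posed by one system and to decide whether another system can safely replace it. QIF answers the first question through capacity and the second through *refinement*. By the Coriaceous theorem [2], [3], a form of Blackwell's theorem [4], a channel $A$ leaks no more than a channel $B$ for every prior and gain function exactly when $A$ is a post-processing of $B$.

Zarrabian and Sadeghi [1] enlarged the QIF threat model by letting the adversary average its gains with Kolmogorov–Nagumo means. Their model contains α-leakage [5] and $(\alpha,\beta)$-leakage [6], so each value of α describes an adversary. They studied the axioms and capacities of these adversaries, but not the corresponding refinement orders.

### A. Motivation for This Paper

Suppose that a designer proves that $A$ leaks no more than $B$ to the α-adversary, whatever the prior and whichever correlated secret is targeted. Two questions arise.

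The first is what this says about the structure of $A$ and $B$, that is, what replaces the Coriaceous theorem. The second is what remains of the guarantee if the actual adversary has another order γ. A designer rarely knows how an adversary averages its gains, so the answer determines how much the choice of α matters.

The most relevant works settle two values of α. For $\alpha=1$, the comparison is the *less noisy* order of Körner and Marton [7], which Makur and Polyanskiy characterized by $\chi^2$-divergence [8]. For $\alpha=\infty$, Buscemi showed that it is post-processing [9], [10]. Hirche [11] compared binary-input symmetric channels by their order-α information about the input itself. He proposed general channels and auxiliary variables as directions for further work. To our knowledge, both questions have remained open for all other α.

### B. Contributions and Organization of Results

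1. In Section III, we review the known channel orders and explain why they do not answer these questions.
2. In Section IV, we prove that refinement against any nontrivial Kolmogorov–Nagumo adversary implies the less noisy order (Theorem 1). We also give a structural characterization of α-refinement (Theorem 2).
3. Section V contains the main result (Theorem 3), which gives, for all α and γ, the best constant with which α-refinement controls γ-leakage. It yields a characterization of the less noisy order by Gallager's function and a sharp strong data-processing inequality for α-leakage.
4. In Section VI, we determine when $(\alpha,\beta)$-refinement equals the less noisy order (Theorem 4). Section VII concludes the paper.

## II. Background

All alphabets are finite, $[n]=\{1,\dots,n\}$, and $\mathbb D\mathcal X$ is the set of distributions on $\mathcal X$. A channel $C$ is a row-stochastic matrix with columns $C_y$, and zero columns are deleted. An input distribution $p$ is a row vector with output distribution $pC$. For $v\ge0$, we write $\|v\|_\alpha=(\sum_u v_u^\alpha)^{1/\alpha}$. Throughout, $A:\mathcal X\to\mathcal Y$ and $B:\mathcal X\to\mathcal Z$ are channels with the same input.

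### A. Definitions and Results from QIF

The adversary targets a secret $U$ correlated with the input $X$, as in the Dalenius setting of [12]. Their joint distribution is a $|\mathcal U|\times|\mathcal X|$ matrix $M$, and $\pi=M\mathbf 1$ is the prior of $U$. The output $y$ has probability $\Pr(y)=\|MC_y\|_1$ and gives the posterior $\delta^y=MC_y/\Pr(y)$. Outputs of probability zero are omitted from sums.

**Definition 1 (Kolmogorov–Nagumo adversary [1]).** An adversary $(h,f,g)$ on $\mathcal U$ has the prior and posterior vulnerabilities

$$
V_{f,g}(\pi)=\sup_{w}f^{-1}\Big(\sum_u\pi_uf(g(w,u))\Big),\qquad
\widehat V[M,C]=h^{-1}\Big(\sum_y\Pr(y)\,h\big(V_{f,g}(\delta^y)\big)\Big).\tag{1}
$$

We assume that $V_{f,g}$ is finite and continuous, and that $h$ is continuous and strictly monotonic on an interval containing its values. The adversary is *nontrivial* if $\widehat V[M,C]>V_{f,g}(\pi)$ for some $M$ and $C$.

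Let the guesses be distributions $w$ on $\mathcal U$, and take $g(w,u)=w_u$, $f(t)=t^{(\alpha-1)/\alpha}$ and $h(t)=t^{(\alpha-1)\beta/\alpha}$. Then $V_{f,g}(\pi)=\|\pi\|_\alpha^{\alpha/(\alpha-1)}$ [1], and the multiplicative leakage is

$$
\mathcal L_{\alpha,\beta}(M,C)=\frac{\alpha}{(\alpha-1)\beta}\log\Phi_{\alpha,\beta}(C),\qquad
\Phi_{\alpha,\beta}(C)=\frac{\sum_y\|MC_y\|_\alpha^\beta\,\|MC_y\|_1^{1-\beta}}{\|\pi\|_\alpha^\beta}.\tag{2}
$$

We suppress $M$ in $\Phi$, and we drop the index β when $\beta=1$. The *α-leakage* $\mathcal L_\alpha$ is the Arimoto information between $U$ and $Y$. It extends continuously to $\mathcal L_1=I(U;Y)$ and to the min-entropy leakage $\mathcal L_\infty$. The degenerate order $\alpha=0$ is not considered.

### B. Definitions of α-based Information-theoretic Measures

For $r>0$, let

$$
d_r(P\|Q)=\frac{1}{r-1}\Big(\sum_yP_y^rQ_y^{1-r}-1\Big),\tag{3}
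$$

with $d_1$ the Kullback–Leibler divergence. This is an increasing function of the Rényi divergence $D_r$, and $d_2$ is the $\chi^2$-divergence. It takes values in $[0,\infty]$ and is convex and lower semicontinuous in $Q$.

Write the rows of $M$ as $\pi_up_u$ with $p_u\in\mathbb D\mathcal X$, and put $\mu_u=\pi_u^\alpha/\|\pi\|_\alpha^\alpha$. Then

$$
\Phi_\alpha(C)=\sum_y\Big(\sum_u\mu_u(p_uC)_y^\alpha\Big)^{1/\alpha}.\tag{4}
$$

Thus, for finite α, $\mathcal L_\alpha(M,C)$ is the Sibson information $I_\alpha(\mathcal E,C)$ of the *ensemble* $\mathcal E=(\mu_u,p_u)_u$. Every finite ensemble arises from some $M$. Sibson's identity [13] reads

$$
\frac{e^{(\alpha-1)I_\alpha(\mathcal E,C)}-1}{\alpha-1}=\min_Q\sum_u\mu_u\,d_\alpha(p_uC\|Q),\tag{5}
$$

where the left side is $I_1$ for $\alpha=1$.

Put $\rho(\alpha)=1/\alpha-1$. For a fixed ensemble, $I_\alpha$ is nondecreasing in α [13]. Gallager's function $E_0(\rho)=\rho I_{1/(1+\rho)}$ is nondecreasing in $\rho\ge0$ [14, Thm. 5.6.3]. Hence

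$$
I_\gamma\le I_\alpha\le\frac{\rho(\gamma)}{\rho(\alpha)}I_\gamma\qquad(0<\gamma<\alpha<1).\tag{6}
$$

Finally, $\lambda\cdot C$ denotes the channel that runs $C$ with probability λ and otherwise outputs a new erasure symbol. Replacing $C$ by $\lambda\cdot C$ multiplies both $\Phi_{\alpha,\beta}(C)-1$ and $d_r(pC\|qC)$ by λ.

## III. A Review of Previous Channel Orders

**Definition 2.** We write $A\preceq_{\rm deg}B$ if $A=BW$ for some channel $W$. We write $A\preceq_{\rm ln}B$, and call $B$ *less noisy* than $A$, if $\mathcal L_1(M,A)\le\mathcal L_1(M,B)$ for all $\mathcal U$ and $M$ [7].

Replacing $\mathcal L_1$ by $\mathcal L_\infty$ in the second definition gives the first [10, Cor. 1]. The next lemma restates known facts [8], [15] in terms of the *parallel sum* $s:t=st/(s+t)$, where $0:0=0$.

**Lemma 1.** *The following are equivalent:*

(i) $A\preceq_{\rm ln}B$;

(ii) $d_2(pA\|qA)\le d_2(pB\|qB)$ *for all $p$ and all $q$ of full support;*

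(iii) $\sum_y(aA_y):(bA_y)\ge\sum_z(aB_z):(bB_z)$ *for all row vectors $a,b\ge0$.*

*They imply that $d_r(pA\|qA)\le d_r(pB\|qB)$ for all $p,q$ and all $0<r\le2$.*

*Proof.* Condition (ii) extends to all $q$ by a limit, and it is then equivalent to (i) by [8, Thm. 1]. If $p$ and $q$ are the normalizations of $a\ne0$ and $a+b$, the identity $s:t=s-s^2/(s+t)$ gives

$$
\sum_y(aC_y):(bC_y)=\|a\|_1-\frac{\|a\|_1^2}{\|a+b\|_1}\big(1+d_2(pC\|qC)\big).\tag{7}
$$

So (ii) implies (iii). For the converse, take $a=cp$ and $b=q-cp$ with small $c>0$. The last claim follows from (iii) and

$$
s^rt^{1-r}=\begin{cases}c_r\int_0^\infty(s:\lambda t)\,\lambda^{r-2}\,d\lambda,&0<r<1,\\[2pt]
c_r\int_0^\infty\big(s-(s:\lambda t)\big)\lambda^{r-2}\,d\lambda,&1<r<2,\end{cases}\tag{8}
$$

where $0<c_r<\infty$, as the substitution $\lambda=\lambda's/t$ shows. The case $r=2$ is (ii), and $r=1$ follows by letting $r\uparrow1$. ∎

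These results leave two gaps.

- **Divergence comparisons do not control α-leakage.** Lemma 1, like the recent work on Rényi contraction coefficients [16], compares two output distributions of a channel. For $\alpha\ne1$, the minimizer in (5) need not be an output distribution. We will see that the less noisy order fails to control α-leakage on $(0,1/2)\cup(1,2]$, although it controls $D_\alpha$ there.
- **Classifying the measures does not classify the orders.** Additive conditional entropies are characterized in [17], and several α-informations are expressed as generalized leakages in [18]. Different measures can nevertheless induce the same order on channels.

## IV. Generalized Refinement

**Definition 3 (Generalized Refinement).** The channel $A$ *refines* $B$ against $(h,f,g)$ if $\widehat V[M,A]\le\widehat V[M,B]$ for every $M$. We write $A\preceq_{\alpha,\beta}B$ if $\mathcal L_{\alpha,\beta}(M,A)\le\mathcal L_{\alpha,\beta}(M,B)$ for all $\mathcal U$ and $M$. For $\beta=1$, we write $A\preceq_\alpha B$ and speak of *α-refinement*.

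Thus $\preceq_1$ is $\preceq_{\rm ln}$, and $\preceq_\infty$ is $\preceq_{\rm deg}$. For finite α, (4) shows that Arimoto and Sibson information define the same order.

Replacing $h$ by $-h$ does not change (1), so we may take $h$ increasing. Let $G(v)=\|v\|_1\,h(V_{f,g}(v/\|v\|_1))$ and $G(0)=0$. Since $G$ is positively homogeneous, refinement means that

$$
\sum_yG(MA_y)\le\sum_zG(MB_z)\quad\text{for every nonnegative matrix }M.\tag{9}
$$

For the $(\alpha,\beta)$-adversary, $G(v)=\pm\|v\|_\alpha^\beta\|v\|_1^{1-\beta}$, with the sign of $(\alpha-1)\beta$.

**Remark 1.** Every such order is compositional. Applying (9) to $M\operatorname{diag}(C_o)$ and summing over the outputs $o$ of a third channel $C$ shows that refinement survives running $C$ in parallel on the same input.

**Remark 2.** It is argued in [1] that $U$ can be dropped when computing capacities. It cannot be dropped from Definition 3. Already for $\alpha=1$, taking $U=X$ gives the strictly weaker *more capable* order [7].

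**Theorem 1.** *If $A$ refines $B$ against one nontrivial adversary $(h,f,g)$, then $A\preceq_{\rm ln}B$.*

*Proof.* Nontriviality gives vectors $v_y\ge0$ with $\sum_yG(v_y)>G(\sum_yv_y)$. Let φ be a smooth probability density supported near $\mathbf 1\in\mathbb R^{\mathcal U}$, and put

$$
\widetilde G(v)=\int G(\operatorname{diag}(t)v)\,\varphi(t)\,dt .
$$

This function is continuous and positively homogeneous. The change of variables $w=\operatorname{diag}(t)v$ shows that it is smooth for $v>0$. It satisfies (9), because (9) holds for every matrix $\operatorname{diag}(t)M$.

If the support of φ is small, the strict inequality above also holds for $\widetilde G$. Concave homogeneous functions are superadditive, so $\widetilde G$ is not concave. Hence there are column vectors $v>0$ and $e$ with $c=e^{\mathsf T}\nabla^2\widetilde G(v)e>0$.

Let $q$ have full support, and take $M=vq+\varepsilon e(p-q)$, which is nonnegative for small ε. Homogeneity and Taylor's formula give

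$$
\sum_y\widetilde G(MC_y)=\widetilde G(v)+\tfrac12c\,\varepsilon^2d_2(pC\|qC)+o(\varepsilon^2).
$$

Applying this to $A$ and $B$ gives Lemma 1(ii). ∎

The next result is the counterpart of the Coriaceous theorem. Post-processing provides a linear map $Q\mapsto QW$ that contracts every Rényi divergence. For α-refinement, the map may be nonlinear and need only contract one of them.

**Theorem 2.** *Let $\alpha\in(0,\infty)$. Then $A\preceq_\alpha B$ if and only if there is a map $T:\mathbb D\mathcal Z\to\mathbb D\mathcal Y$ such that*

$$
D_\alpha\big(pA\,\|\,T(Q)\big)\le D_\alpha(pB\,\|\,Q)\qquad\text{for all }p\in\mathbb D\mathcal X,\ Q\in\mathbb D\mathcal Z.\tag{10}
$$

*Every such map satisfies $T(pB)=pA$.*

*Proof.* Sufficiency follows from (5), and the last claim follows by taking $Q=pB$.

Assume $A\preceq_\alpha B$ and fix $Q$. For each $p$, the values of $T(Q)$ allowed by (10) form a closed set. By compactness, it suffices to satisfy (10) for finitely many $p_1,\dots,p_k$. We may assume that each $c_u=d_\alpha(p_uB\|Q)$ is finite. The set

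$$
\mathcal S=\{t\in\mathbb R^k:\ \text{some }Q'\in\mathbb D\mathcal Y\text{ has }d_\alpha(p_uA\|Q')\le t_u\text{ for all }u\}
$$

is nonempty, closed, convex and upward closed.

If $c\notin\mathcal S$, separation gives $\mu\ge0$ with $\sum_u\mu_uc_u<\inf_{t\in\mathcal S}\sum_u\mu_ut_u$. Since $\mathcal S\subseteq\mathbb R_+^k$, we may add a small positive number to each $\mu_u$ and then normalize μ. This gives

$$
\sum_u\mu_ud_\alpha(p_uB\|Q)<\min_{Q'}\sum_u\mu_ud_\alpha(p_uA\|Q').
$$

By (5), the ensemble $(\mu_u,p_u)_u$ contradicts $A\preceq_\alpha B$. Hence $c\in\mathcal S$, as required. ∎

## V. Relations Between α-Refinement Orders

**Definition 4 (Transfer Constant).** Let $K(\alpha,\gamma)$ be the least constant such that

$$
A\preceq_\alpha B\quad\Longrightarrow\quad\mathcal L_\gamma(M,A)\le K(\alpha,\gamma)\,\mathcal L_\gamma(M,B)\ \text{ for all }M,
$$

over all finite alphabets. We put $K(\alpha,\gamma)=\infty$ if there is no such constant.

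Taking $A=B$ shows that $K\ge1$. Equality means that α-refinement implies γ-refinement. By data processing, $K(\infty,\gamma)=1$ for every γ. For finite α, write

$$
\alpha_-=\min\{\alpha,1/2\},\qquad\alpha_+=\max\{\alpha,1\}.
$$

**Theorem 3.** *For $\alpha\in(0,\infty)$ and $\gamma\in(0,\infty]$,*

$$
K(\alpha,\gamma)=\begin{cases}\dfrac{1/\gamma-1}{1/\alpha_--1},&\gamma<\alpha_-,\\[8pt]
1,&\alpha_-\le\gamma\le\alpha_+,\\[2pt]
\infty,&\gamma>\alpha_+.\end{cases}
$$

The three cases are proved in Propositions 1–3.

### A. Orders Inside the Interval

For $0<\theta<1$, a *positive θ-stable* variable $S$ is defined by $\mathbb Ee^{-tS}=e^{-t^\theta}$ for $t\ge0$ [19, Sec. XIII.6]. It satisfies $0<\mathbb ES^r<\infty$ for every real $r<\theta$. If $\mathbf S=(S_u)_u$ is a row of independent copies, the Laplace transform gives

$$
\mathbf Sv\overset{d}{=}\|v\|_\theta\,S\qquad(v\ge0).\tag{11}
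$$

The use of stable variables to represent one norm through another comes from Banach space theory [20]. Here we use them to construct random correlated secrets.

**Proposition 1.** *If $A\preceq_\alpha B$ and $\alpha_-\le\gamma\le\alpha_+$, then $A\preceq_\gamma B$.*

*Proof.* Theorem 1 gives $A\preceq_{\rm ln}B$, which settles $\gamma=1$. Fix $M$. Three cases cover the remaining $\gamma\ne\alpha$.

*Case $1/2\le\gamma<1$.* First let $\gamma>1/2$, and let $\mathbf S,\mathbf S'$ be independent γ-stable rows. By (11),

$$
\mathbb E\big[(\mathbf Sv):(\mathbf S'v)\big]=c\,\|v\|_\gamma,\qquad 0<c=\mathbb E[S:S']\le\tfrac12\big(\mathbb ES^{1/2}\big)^2<\infty .
$$

Apply Lemma 1(iii) with $a=\mathbf SM$ and $b=\mathbf S'M$, and take expectations. This gives $\sum_y\|MA_y\|_\gamma\ge\sum_z\|MB_z\|_\gamma$, which is (9). Continuity gives $\gamma=1/2$.

*Case $1<\gamma<\alpha$.* Let $\mathbf S$ be $(\gamma/\alpha)$-stable. By (11),

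$$
\mathbb E\big\|\operatorname{diag}(S_u^{1/\alpha})v\big\|_\alpha=\mathbb E\Big(\sum_uS_uv_u^\alpha\Big)^{1/\alpha}=\|v\|_\gamma\,\mathbb ES^{1/\alpha}.
$$

The last factor is finite because $1/\alpha<\gamma/\alpha$. Apply (9) at order α to $\operatorname{diag}(S_u^{1/\alpha})M$ and take expectations.

*Case $\alpha<\gamma<1/2$.* Let $M_k$ have the rows $k^{-1/\alpha}\mathbf S^{(i)}M$ for $i\in[k]$, where the $\mathbf S^{(i)}$ are independent γ-stable rows. By (11) and the law of large numbers, almost surely

$$
\|M_kv\|_\alpha\longrightarrow(\mathbb ES^\alpha)^{1/\alpha}\|Mv\|_\gamma
$$

for all columns $v$ of $A$ and $B$. Apply (9) at order α to $M_k$ and let $k\to\infty$. ∎

### B. Orders Below the Interval

Let $\phi$ be positively homogeneous and either subadditive or superadditive. For nonnegative vectors $v_1,\dots,v_n$ and $I\subseteq[n]$, put

$$
\Delta(I)=\Big|\phi\Big(\sum_{x\in I}v_x\Big)-\sum_{x\in I}\phi(v_x)\Big|,\qquad\Sigma=\sum_{i<j}\Delta(\{i,j\}).
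$$

We need the following inequalities of Hlawka type.

**Lemma 2.** *There are constants $\kappa_\alpha\ge1$, depending only on α, such that:*

(a) *if $\phi(s,t)=s:t$, or $\phi(s,t)=s^\theta t^{1-\theta}$ with $0<\theta<1$, then $\Delta([n])\le\Sigma$;*

(b) *if $\phi=\|\cdot\|_\alpha$ with $1<\alpha<\infty$, then $\Delta([n])\le\kappa_\alpha\Sigma$;*

(c) *if $\phi=\|\cdot\|_\alpha$ with $0<\alpha<1/2$, then $\Delta([n])\le\kappa_\alpha n^{1/\alpha-2}\,\Sigma$.*

The proof is given in Appendix A.

**Proposition 2.** *If $\gamma<\alpha_-$, then $K(\alpha,\gamma)=\rho(\gamma)/\rho(\alpha_-)$.*

*Proof.* Let $A\preceq_\alpha B$. Proposition 1 and (6) give, for every ensemble,

$$
I_\gamma(\mathcal E,A)\le I_{\alpha_-}(\mathcal E,A)\le I_{\alpha_-}(\mathcal E,B)\le\frac{\rho(\gamma)}{\rho(\alpha_-)}I_\gamma(\mathcal E,B).
$$

This is the upper bound.

For the lower bound, let $\mathcal X=[n]$. The channel $\Pi_n$ outputs the unordered pair formed by the input and a uniformly chosen other symbol. Let $E_{n,\varepsilon}=(1-\varepsilon)\cdot\mathrm{Id}$ be the erasure channel. If $M$ has columns $v_1,\dots,v_n$, then

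$$
\begin{aligned}
\sum_y\phi\big(M(\Pi_n)_y\big)&=\sum_x\phi(v_x)\pm\frac{\Sigma}{n-1},\\
\sum_z\phi\big(M(E_{n,\varepsilon})_z\big)&=\sum_x\phi(v_x)\pm\varepsilon\,\Delta([n]),
\end{aligned}\tag{12}
$$

with the plus sign for superadditive $\phi$ and the minus sign for subadditive $\phi$. Lemma 2(a) and Lemma 1(iii) therefore give

$$
\Pi_n\preceq_{\rm ln}E_{n,\varepsilon}\qquad\text{for }\varepsilon\le1/(n-1).\tag{13}
$$

Put $\kappa_\alpha=1$ for $\alpha\in[1/2,1]$, and let $\varepsilon=\kappa_\alpha^{-1}n^{-\rho(\alpha_-)}$. Then $\Pi_n\preceq_\alpha E_{n,\varepsilon}$. For $\alpha\in[1/2,1]$, this follows from (13) and Proposition 1. For the other values, it follows from (9), (12) and Lemma 2(b),(c).

Now let $U=X$ be uniform. Then $\mathcal L_\gamma(M,\Pi_n)=\log(n/2)$, whereas

$$
\mathcal L_\gamma(M,E_{n,\varepsilon})=-\frac{\log\big(\varepsilon+(1-\varepsilon)n^{-\rho(\gamma)}\big)}{\rho(\gamma)}\le\frac{\rho(\alpha_-)\log n+\log\kappa_\alpha}{\rho(\gamma)}.
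$$

Letting $n\to\infty$ gives the lower bound. ∎

### C. Orders Above the Interval

We use two local privacy mechanisms on $[n]$, with a parameter $m\ge2$. Let ν be the law of a random subset of $[n]$ that contains each point independently with probability $1/m$. Define

$$
(R_{n,m})_{x,y}=\frac{1+m\mathbf 1[x=y]}{n+m},\qquad(H_{n,m})_{x,J}=\nu(J)\,\frac{1+m\mathbf 1[x\in J]}{2},
$$

for $y\in[n]$ and $J\subseteq[n]$. The first is randomized response, and the second is a unary encoding mechanism [21]. In both, two entries of one column have ratio at most $1+m$. Put

$$
\eta=\frac m{n+m},\qquad\Xi_m(p,q)=\sum_x\frac{(p_x-q_x)^2}{q_x+1/m}.
$$

Direct substitution gives $d_2(pR_{n,m}\|qR_{n,m})=\eta\,\Xi_m(p,q)$.

**Lemma 3.** *For all $p,q\in\mathbb D[n]$,*

$$
\tfrac18\,\Xi_m(p,q)\le d_2(pH_{n,m}\|qH_{n,m})\le6\,\Xi_m(p,q).
$$

The proof is given in Appendix B. Since $\Xi_m\le\frac m2\Xi_2$, Lemmas 1 and 3 give

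$$
\tfrac\eta6\cdot H_{n,m}\ \preceq_{\rm ln}\ R_{n,m}\ \preceq_{\rm ln}\ 8\eta\cdot H_{n,m},\qquad R_{n,m}\ \preceq_{\rm ln}\ 4m\eta\cdot H_{n,2},\tag{14}
$$

each relation holding when its coefficient is at most one.

**Proposition 3.** *Let $\alpha_+<\gamma\le\infty$ and $\varepsilon>0$. There are channels $A\preceq_\alpha B$ such that $\mathcal L_\gamma(M,B)\le\varepsilon$ for every $M$, while $\mathcal L_\gamma(M,A)\ge1/\varepsilon$ for uniform $U=X$. In particular, $K(\alpha,\gamma)=\infty$.*

*Proof.* We first compare α-leakage with an average of divergences. Fix an ensemble, let $q=\sum_u\mu_up_u$, and put

$$
\Lambda_\alpha(C)=\frac{\alpha}{\alpha-1}\big(\Phi_\alpha(C)-1\big),\qquad\Psi_\alpha(C)=\sum_u\mu_ud_\alpha(p_uC\|qC),
$$

with $\Lambda_1=\Psi_1=\mathcal L_1$. The quantity $\Lambda_\alpha$ is an increasing function of α-leakage, and $\Lambda_\alpha(\lambda\cdot C)=\lambda\Lambda_\alpha(C)$. Let $t_y=\sum_u\mu_u\big((p_uC)_y/(qC)_y\big)^\alpha$. Then

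$$
\Phi_\alpha(C)=\sum_y(qC)_y\,t_y^{1/\alpha},\qquad(\alpha-1)\Psi_\alpha(C)=\sum_y(qC)_y(t_y-1).
$$

Suppose that the ratios within each column of $C$ are at most τ. For $\alpha>1$ we have $1\le t_y\le\tau^{\alpha-1}$, and concavity gives

$$
t_y^{1/\alpha-1}(t_y-1)\le\alpha\big(t_y^{1/\alpha}-1\big)\le t_y-1.
$$

For $\alpha<1$ we have $t_y\le1$ and $1-t_y\le1-t_y^{1/\alpha}\le(1-t_y)/\alpha$. With $\omega=(\alpha_+-1)^2/\alpha_+$, all cases give

$$
\min\{\alpha,1\}\,\tau^{-\omega}\,\Psi_\alpha(C)\le\Lambda_\alpha(C)\le\Psi_\alpha(C).\tag{15}
$$

The bound on $t_y$ at order γ also gives $\Phi_\gamma(C)\le\tau^{1-1/\gamma}$ for every $M$. This extends to $\gamma=\infty$ by continuity.

Take $A=R_{n,m}$ with $n=\lceil m^s\rceil$, where $s\in(1,\gamma)$ is chosen below, and let $m\to\infty$. Then $\eta\asymp m^{1-s}$. For uniform $U=X$, the diagonal entries alone give

$$
\Phi_\gamma(A)\ge\eta\,n^{1-1/\gamma}\asymp m^{1-s/\gamma}\longrightarrow\infty .
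$$

It remains to find $B$ with $A\preceq_\alpha B$ and $\sup_M\Phi_\gamma(B)\to1$. Below, $c$ depends only on α.

*Case $\alpha\le2$.* By (14), (15) and the last part of Lemma 1,

$$
\Lambda_\alpha(A)\le\Psi_\alpha(A)\le8\eta\,\Psi_\alpha(H_{n,m})\le c\,\eta\,m^{\omega}\Lambda_\alpha(H_{n,m}).
$$

Put $\lambda=c\eta m^\omega$. Then

$$
\lambda(1+m)^{1-1/\gamma}\asymp m^{\alpha_++1/\alpha_+-s-1/\gamma}.
$$

The function $t+1/t$ is strictly increasing for $t\ge1$, so some $s\in(1,\gamma)$ makes this exponent negative. For large $m$, the channel $B=\lambda\cdot H_{n,m}$ is then defined and satisfies $A\preceq_\alpha B$. Moreover, $\Phi_\gamma(B)-1\le\lambda(1+m)^{1-1/\gamma}\to0$.

*Case $\alpha>2$.* If $P\le\tau Q$, Taylor's formula gives $d_\alpha(P\|Q)\le\frac\alpha2\tau^{\alpha-2}d_2(P\|Q)$. Jensen's inequality gives $d_2\le(\alpha-1)d_\alpha$. Choose $s\in(\alpha,\gamma)$. By (15) and the last relation in (14),

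$$
\Lambda_\alpha(A)\le\frac\alpha2(1+m)^{\alpha-2}\,4m\eta\,\Psi_2(H_{n,2})\le c\,\eta\,m^{\alpha-1}\Lambda_\alpha(H_{n,2}).
$$

Here $\lambda=c\eta m^{\alpha-1}\asymp m^{\alpha-s}\to0$. So $B=\lambda\cdot H_{n,2}$ satisfies $A\preceq_\alpha B$ and $\Phi_\gamma(B)\le1+3\lambda$. ∎

This completes the proof of Theorem 3.

### D. Consequences

**Corollary 1 (Hierarchy of Orders).** *The order $\preceq_\alpha$ equals $\preceq_{\rm ln}$ exactly for $\alpha\in[1/2,1]$. It becomes strictly stronger as α decreases from $1/2$ and as α increases from $1$. Orders with $\alpha<1/2$ are incomparable with orders with $1<\alpha<\infty$. No finite α gives $\preceq_{\rm deg}$, but the conjunction of all finite orders does.*

*Proof.* The last assertion follows by letting $\alpha\to\infty$ in (9). The rest is read from Theorem 3. ∎

In coding terms, fix any $\rho\in(0,1]$. Then $B$ is less noisy than $A$ if and only if its Gallager function $E_0(\rho)$ is at least that of $A$ for every ensemble. This equivalence fails for each $\rho>1$.

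**Corollary 2 (Strong Data Processing).** *Let $\alpha\in[1/2,1)$ and $\rho=\rho(\alpha)$. For every channel $C$, the least $\lambda\ge0$ such that*

$$
1-e^{-\rho\mathcal L_\alpha(M,C)}\le\lambda\big(1-e^{-\rho\mathcal L_\alpha(M,\mathrm{Id})}\big)\quad\text{for all }M
$$

*is the Shannon contraction coefficient of $C$, that is, the least $\lambda\ge0$ with $I(U;Y)\le\lambda I(U;X)$ for all $M$.*

*Proof.* Both conditions hold for $\lambda=1$. For $\lambda\le1$, the first says that $C\preceq_\alpha\lambda\cdot\mathrm{Id}$. The second says that $C\preceq_{\rm ln}\lambda\cdot\mathrm{Id}$, as observed in [22]. Apply Corollary 1. ∎

## VI. Refinement for $(\alpha,\beta)$-Leakage

We now let the two means of the adversary differ, which is a distinctive feature of [1]. By Theorem 1, every $\preceq_{\alpha,\beta}$ implies $\preceq_{\rm ln}$. The following theorem determines when the converse holds. It covers the finite parameters $\alpha>1$, $\beta\ge1$ used in [1], [6] and the corresponding range below one.

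**Theorem 4.** *Let $\alpha\in(0,\infty)\setminus\{1\}$ and $\beta\in\mathbb R\setminus\{0\}$, with $(\alpha-1)(\beta-1)\ge0$. Then $\preceq_{\alpha,\beta}$ equals $\preceq_{\rm ln}$ if and only if one of the following holds:*

(i) $\beta=1$ *and* $1/2\le\alpha<1$;

(ii) $-1\le\beta\le\alpha<1$;

(iii) $1<\alpha=\beta\le2$.

The proof is given in Appendix C.

**Remark 3.** The region is not convex in β. For $\alpha=3/4$, Shannon information decides refinement at $\beta=3/4$ and at $\beta=1$, but at no value between them.

## VII. Conclusion

In this paper, we developed refinement for the Kolmogorov–Nagumo threat model. We characterized α-refinement structurally and computed exactly how a guarantee against one α-adversary transfers to another. All orders in $[1/2,1]$ compare systems as Shannon information does, while each order outside this interval imposes a different requirement. For $\alpha\ge1$, underestimating the adversary's order by any amount can certify a system with arbitrarily large leakage as a replacement for one with almost none.

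Two questions remain open. Our extremal examples use growing alphabets, and we have not determined the transfer constants for a fixed alphabet. We have also not determined all implications among the $(\alpha,\beta)$-orders outside the region of Theorem 4.

## References

[1] M. A. Zarrabian and P. Sadeghi, "An extension of the adversarial threat model in quantitative information flow," in *Proc. IEEE CSF*, 2025; arXiv:2409.04108.

[2] M. S. Alvim, K. Chatzikokolakis, C. Palamidessi, and G. Smith, "Measuring information leakage using generalized gain functions," in *Proc. IEEE CSF*, 2012.

[3] A. McIver, C. Morgan, G. Smith, B. Espinoza, and L. Meinicke, "Abstract channels and their robust information-leakage ordering," in *Proc. POST*, 2014.

[4] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.*, vol. 24, 1953.

[5] J. Liao, O. Kosut, L. Sankar, and F. P. Calmon, "Tunable measures for information leakage and applications to privacy-utility tradeoffs," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

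[6] A. Gilani, G. R. Kurri, O. Kosut, and L. Sankar, "Unifying privacy measures via maximal (α,β)-leakage (MαbeL)," *IEEE Trans. Inf. Theory*, vol. 70, 2024.

[7] J. Körner and K. Marton, "Comparison of two noisy channels," in *Topics in Information Theory*, 1977, pp. 411–423.

[8] A. Makur and Y. Polyanskiy, "Comparison of channels: Criteria for domination by a symmetric channel," *IEEE Trans. Inf. Theory*, vol. 64, 2018; arXiv:1609.06877.

[9] F. Buscemi, "Degradable channels, less noisy channels, and quantum statistical morphisms: An equivalence relation," *Probl. Inf. Transm.*, 2016; arXiv:1511.08893.

[10] F. Buscemi, "Comparison of noisy channels and reverse data-processing theorems," arXiv:1803.02945.

[11] C. Hirche, "Rényi partial orders for BISO channels," arXiv:2508.19951.

[12] M. S. Alvim, K. Chatzikokolakis, A. McIver, C. Morgan, C. Palamidessi, and G. Smith, "Additive and multiplicative notions of leakage, and their capacities," in *Proc. IEEE CSF*, 2014.

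[13] S. Verdú, "α-mutual information," in *Proc. ITA*, 2015.

[14] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[15] A. Makur and L. Zheng, "Linear bounds between contraction coefficients for f-divergences," arXiv:1510.01844.

[16] A. Vandenbroucque, A. R. Esposito, and M. Gastpar, "Contraction of Rényi divergences for discrete channels," arXiv:2609.34570.

[17] R. Rubboli, E. Haapasalo, and M. Tomamichel, "A complete characterisation of conditional entropies," arXiv:2601.23213.

[18] A. Kamatsuka and T. Yoshida, "A generalized leakage interpretation of alpha-mutual information," arXiv:2601.09406.

[19] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

[20] J. Bretagnolle, D. Dacunha-Castelle, and J.-L. Krivine, "Lois stables et espaces $L^p$," *Ann. Inst. H. Poincaré B*, vol. 2, 1966.

[21] T. Wang, J. Blocki, N. Li, and S. Jha, "Locally differentially private protocols for frequency estimation," in *Proc. USENIX Security*, 2017.

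[22] Y. Polyanskiy and Y. Wu, "Strong data-processing inequalities for channels and Bayesian networks," in *Convexity and Concentration*. Springer, 2017.

## Appendix A: Proof of Lemma 2

Zero vectors change neither $\Delta([n])$ nor Σ, so we discard them. Write $\Delta_{ij}=\Delta(\{i,j\})$.

**Part (a).** Let $v_x=(s_x,t_x)$, $w_x=s_x+t_x$ and $z_x=s_x/w_x$. For the parallel sum, Lagrange's identity gives

$$
\Delta(I)=\sum_{x\in I}w_xz_x^2-\frac{(\sum_{x\in I}w_xz_x)^2}{\sum_{x\in I}w_x}=\frac{\sum_{i<j\text{ in }I}w_iw_j(z_i-z_j)^2}{\sum_{x\in I}w_x}.
$$

The claim follows because $\sum_xw_x\ge w_i+w_j$. For $s^\theta t^{1-\theta}$, apply this to the vectors $(s_x,\lambda t_x)$ and integrate using (8).

For the other parts, put $a_x=\|v_x\|_\alpha$ and let $P_x=(v_x/a_x)^\alpha$, which is a probability vector. Order the indices so that $a_1\ge a_2\ge\cdots$.

**Part (b).** Let $\theta=1/\alpha$ and $\psi(s,t)=\theta s+(1-\theta)t-s^\theta t^{1-\theta}$. Hölder's inequality gives $\|w\|_\alpha=\max_{Q\in\mathbb D\mathcal U}\sum_uw_uQ(u)^{1-\theta}$. Hence

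$$
\Delta(I)=\min_Q\sum_{x\in I}a_x\sum_u\psi\big(P_x(u),Q(u)\big).
$$

The ratio $\psi(s,t)/(\sqrt s-\sqrt t)^2$ is homogeneous of degree zero and extends to a positive continuous function on the segment $s+t=1$. It therefore lies between two positive constants $c_1\le c_2$ that depend only on α. Choosing $Q=P_1$ gives

$$
\Delta([n])\le c_2\sum_{x>1}a_x\big\|\sqrt{P_x}-\sqrt{P_1}\big\|_2^2 .
$$

Since $a_1\ge a_x$, the triangle inequality gives $\Delta_{1x}\ge\frac12c_1a_x\|\sqrt{P_x}-\sqrt{P_1}\|_2^2$. So $\kappa_\alpha=2c_2/c_1$ works.

**Part (c).** Let $r=1/\alpha>2$, so that $v_x=a_xP_x^r$. Normalize $\sum_xa_x=1$ and put

$$
a(I)=\sum_{x\in I}a_x,\qquad N(I)=\sum_u\Big(\sum_{x\in I}v_x(u)\Big)^\alpha,\qquad N=N([n]).
$$

Then $\Delta(I)=N(I)^r-a(I)\ge0$. We bound $N$ in two ways.

First, apply part (a) with $\theta=\alpha$ to the vectors $(v_x(u),a_x)$, and sum over $u$. The summed defect of a set $I$ is $N(I)a(I)^{1-\alpha}-a(I)$. This equals $N-1$ for $I=[n]$, and it is at most $\Delta(I)$ because $a(I)\le N(I)^r$. Hence

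$$
N-1\le\Sigma.\tag{16}
$$

For the second bound, fix $i<j$ and let $Q$ be the distribution proportional to $(v_i+v_j)^\alpha$. Substitution gives

$$
\|v_i+v_j\|_\alpha=\sum_{x\in\{i,j\}}a_x\sum_uP_x(u)^rQ(u)^{1-r}.
$$

By the Jensen and Cauchy–Schwarz inequalities, $\sum_uP^rQ^{1-r}\ge\sum_uP^2/Q\ge1+\|P-Q\|_1^2$. Since $\|P_i-P_j\|_1\le2$, it follows that

$$
\Delta_{ij}\ge\tfrac12a_j\|P_i-P_j\|_1^2\ge a_j\big(\tfrac12\|P_i-P_j\|_1\big)^r.\tag{17}
$$

Split $[n]$ into the nonempty blocks $I_k=[n]\cap[2^k,2^{k+1})$, $k\ge0$. There are at most $L=1+\log_2n$ of them. We have $N\le\sum_kN(I_k)$ and $N(I_0)\le1$.

For $k\ge1$, the block $I_{k-1}$ has $2^{k-1}$ elements. So some $i\in I_{k-1}$ satisfies $\sum_{j\in I_k}\Delta_{ij}\le2^{1-k}\Sigma$. The triangle inequality in $\ell_r(I_k)$, together with $a(I_k)\le1$, gives

$$
\Big(\sum_{j\in I_k}a_jP_j(u)^r\Big)^{\alpha}\le P_i(u)+\sum_{j\in I_k}a_j^\alpha\,|P_j(u)-P_i(u)| .
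$$

Summing over $u$ and using (17) and Hölder's inequality, we obtain

$$
N(I_k)\le1+2\sum_{j\in I_k}\Delta_{ij}^\alpha\le1+4\cdot2^{k(1-2\alpha)}\Sigma^\alpha .
$$

As $\alpha<1/2$, summing over $k$ gives $N\le L+c\,n^{1-2\alpha}\Sigma^\alpha$, where $c$ depends only on α.

If $N\ge2L$, then $\Delta([n])\le N^r\le(2c)^rn^{r-2}\Sigma$. If $N<2L$, then (16) gives $\Delta([n])=N^r-1\le r(2L)^{r-1}\Sigma$. Since $L^{r-1}=O(n^{r-2})$, the claim holds in both cases. ∎

## Appendix B: Proof of Lemma 3

Put $\theta=1/m\le1/2$, $\zeta=p-q$ and $\Xi=\Xi_m(p,q)$. Let $\xi_x$ be independent Bernoulli variables with mean θ. Since $\sum_x\zeta_x=0$,

$$
d_2(pH_{n,m}\|qH_{n,m})=\frac1{2\theta}\,\mathbb E\frac{Z^2}{W},\qquad Z=\sum_x(\xi_x-\theta)\zeta_x,\quad W=\theta+\sum_x\xi_xq_x .
$$

For the lower bound, let $b_x=\zeta_x/(q_x+\theta)$ and $F=\frac12\sum_x(\xi_x-\theta)b_x$. Then $\mathbb E[2ZF]=\theta(1-\theta)\Xi$. Writing $W=2\theta+\sum_x(\xi_x-\theta)q_x$, we also obtain

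$$
\mathbb E[WF^2]=\frac{\theta(1-\theta)}4\sum_xb_x^2\big(2\theta+(1-2\theta)q_x\big)\le\frac{\theta(1-\theta)}2\,\Xi .
$$

The inequality $Z^2/W\ge2ZF-WF^2$ now gives $\mathbb E[Z^2/W]\ge\theta\,\Xi/4$.

For the upper bound, let $I=\{x:q_x\ge\theta\}$ and write $Z=Z_1-Z_2+Z_3$, where

$$
Z_1=\sum_{x\in I}\xi_x\zeta_x,\qquad Z_2=\theta\sum_{x\in I}\zeta_x,\qquad Z_3=\sum_{x\notin I}(\xi_x-\theta)\zeta_x .
$$

By the Cauchy–Schwarz inequality and $W\ge\theta$, both $\mathbb E[Z_1^2/W]$ and $\mathbb E[Z_2^2/W]$ are at most $\theta\sum_{x\in I}\zeta_x^2/q_x$. Also $\mathbb E[Z_3^2/W]\le\sum_{x\notin I}\zeta_x^2$. Therefore

$$
\mathbb E\frac{Z^2}W\le3\theta\Big(2\sum_{x\in I}\frac{\zeta_x^2}{q_x}+\sum_{x\notin I}\frac{\zeta_x^2}{\theta}\Big)\le12\,\theta\,\Xi .\qquad∎
$$

## Appendix C: Proof of Theorem 4

By Theorem 1, we need only decide when $\preceq_{\rm ln}$ implies $\preceq_{\alpha,\beta}$. Corollary 1 settles $\beta=1$. Let $p_X=\mathbf 1^{\mathsf T}M$ be the distribution of $X$.

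**Sufficiency.** For $\beta=\alpha$, (2) becomes

$$
\Phi_{\alpha,\alpha}(C)=1+(\alpha-1)\sum_u\mu_ud_\alpha(p_uC\|p_XC).\tag{18}
$$

Lemma 1 thus proves the implication for $\alpha=\beta\le2$.

Let $-1\le\beta<\alpha<1$, and let $\mathbf S$ be an α-stable row. By (11),

$$
\mathbb ES^\beta\sum_y\|MC_y\|_\alpha^\beta\|MC_y\|_1^{1-\beta}=\mathbb E\sum_y(\mathbf SMC_y)^\beta(p_XC_y)^{1-\beta}.
$$

For fixed $\mathbf S$, let $p$ be the normalization of $\mathbf SM$. Up to a positive factor independent of $C$, the sum on the right equals

$$
\begin{cases}1-(1-\beta)\,d_\beta(pC\|p_XC),&\beta>0,\\ 1+|\beta|\,d_{1-\beta}(p_XC\|pC),&\beta<0.\end{cases}
$$

In each case the order of the divergence lies in $(0,2]$. So Lemma 1 gives (9) with the required sign.

**Necessity for $\alpha>1$.** Let $U=X$ be uniform on $[n]$. Then

$$
\Phi_{\alpha,\beta}(C)=\sum_y\Pr(y)\,t_y^{\beta/\alpha},\qquad t_y=\frac1n\sum_x\Big(\frac{C_{x,y}}{\Pr(y)}\Big)^\alpha .
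$$

Fix $m$ and let $n\to\infty$. For $R_{n,m}$, every $t_y$ equals $(1+m/n)^{-\alpha}\big(1+((1+m)^\alpha-1)/n\big)$. Hence

$$
\frac{\Phi_{\alpha,\beta}(R_{n,m})-1}{\eta}\longrightarrow a_m:=\frac{\beta}{\alpha m}\big((1+m)^\alpha-1-\alpha m\big).
$$

For $H_{n,m}$, put $\sigma=|J|/n$. Then $\Pr(J)=\nu(J)(1+m\sigma)/2$ and

$$
t_J=\frac{1-\sigma+\sigma(1+m)^\alpha}{(1+m\sigma)^\alpha}.
$$

Under ν, σ tends to $1/m$ in probability, so bounded convergence gives

$$
\Phi_{\alpha,\beta}(H_{n,m})-1\longrightarrow b_m:=2^{-\beta}\Big(1+\frac{(1+m)^\alpha-1}{m}\Big)^{\beta/\alpha}-1 .
$$

If $\preceq_{\rm ln}$ implies $\preceq_{\alpha,\beta}$, then (14) gives $b_m/6\le a_m\le8b_m$ and $a_m\le4mb_2$. As $m\to\infty$, we have $a_m\asymp m^{\alpha-1}$ and $b_m\asymp m^{(\alpha-1)\beta/\alpha}$. The first pair of inequalities forces $\beta=\alpha$, and the last forces $\alpha\le2$. All channels used in this argument have strictly positive entries.

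**Necessity for $\alpha<1$ and $\beta<1$.** Given $M\ne0$ and $q\in\mathbb D\mathcal X$, stack $k$ copies of $k^{-1/\alpha}M$ and the row $\varepsilon q$ into a matrix $M'$. Then

$$
\|M'v\|_\alpha^\alpha=\|Mv\|_\alpha^\alpha+\varepsilon^\alpha(qv)^\alpha,\qquad\|M'v\|_1=k^{1-1/\alpha}\|Mv\|_1+\varepsilon\,qv .
$$

Apply (9) to $M'$, let $k\to\infty$, divide by $\varepsilon^{1-\beta}$, and let $\varepsilon\to0$. With $F(v)=\|Mv\|_\alpha^\beta(qv)^{1-\beta}$, we find that $A\preceq_{\alpha,\beta}B$ implies

$$
\operatorname{sign}(\beta)\sum_yF(A_y)\ge\operatorname{sign}(\beta)\sum_zF(B_z).\tag{19}
$$

These limits are valid for all channels if $\beta>0$, and for strictly positive channels if $\beta<0$.

Suppose that $\beta<-1$, and put $r=1-\beta>2$. Taking $M$ to be a single row $p$ turns (19) into $d_r(qA\|pA)\le d_r(qB\|pB)$. By (18), this gives $A\preceq_{r,r}B$. The previous case showed that $\preceq_{\rm ln}$ does not imply $\preceq_{r,r}$ on strictly positive channels. So it does not imply $\preceq_{\alpha,\beta}$.

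Finally, suppose that $\alpha<\beta<1$. On $\mathcal X=[3]$, choose $M$ and $q$ so that

$$
F(v)=(v_1^\alpha+v_2^\alpha)^{\beta/\alpha}\,v_3^{1-\beta}.
$$

By (13), $A=\Pi_3$ and $B=E_{3,1/2}$ satisfy $A\preceq_{\rm ln}B$. However, $\sum_yF(A_y)=1$ and $\sum_zF(B_z)=2^{\beta/\alpha-1}>1$, so (19) fails. ∎
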